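# Sharp Sampling Thresholds for the Sample Distribution of Noisy Measurable Signals in Almost Every Pose

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample distribution of a signal in i.i.d. noise, taken along a uniformly distributed sequence, is known to converge to the convolution of the signal and noise distributions when the signal is Riemann integrable with Jordan measurable sub-level sets. We determine how far this law extends to bounded, compactly supported, Lebesgue measurable signals on $\mathbb R^m$, observed in almost every pose $x\mapsto Ax+b$. Here $A$ ranges over any closed connected matrix group.

Suppose that the first $n$ sampling points do not cluster at scales above $\delta_n$, where $\delta_n$ decreases to zero. Let $\kappa$ be the least dimension of the orbit of a nonzero frequency. If some orbit of that dimension is flat, the law holds when $\sum_n\delta_n^\kappa/n<\infty$. Otherwise it holds under the weaker condition $\sup_n\delta_n^\kappa\log n<\infty$.

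Both conditions are exact among scales satisfying $\delta_n\ge cn^{-a}$ for some $a<1/m$. When the relevant condition fails, we construct a sequence and a binary signal whose sample distribution, in every pose, approaches that of pure noise along a subsequence.

**Index Terms**

Sample distribution, uniformly distributed sequences, almost everywhere convergence, sweeping out, signal registration.

## I. Introduction

Let $\{\eta(x):x\in\mathbb R^m\}$ be an i.i.d. random field with distribution function $F_\eta$, and let $h=g+\eta$ be a noisy observation of a deterministic signal $g$. Kovalsky, Cohen and Francos [1] define the sample distribution of $h$ as the limit of

$$[T_nh](t)=\frac1n\#\{i\le n:h(u_i)\le t\},$$

where $\{u_i\}$ is a uniformly distributed (u.d.) sequence of distinct points. For noise with a density, they show that the limit is almost surely the convolution of the distributions of $g$ and $\eta$.

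Their theorem requires $g$ to be Riemann integrable with Jordan measurable sub-level sets. Their noiseless theory, in contrast, covers the whole space $B_c(\mathbb R^m)$ of bounded, compactly supported, Lebesgue measurable functions. The obstruction is noted in [1, Remark 3]: countably many values do not determine a Lebesgue integral.

### A. Measurable Signals in an Unknown Pose

This obstruction concerns a signal held fixed relative to the sampling points. In the registration problem that motivates [1], the signal has undergone an unknown affine deformation, and a null set of deformations can reasonably be discarded.

Fix the window $U=[0,1)^m$ and a closed connected subgroup $H$ of $GL(m,\mathbb R)$. A *pose* is a map $\mathcal Ax=Ax+b$ with $A\in H$ and $b\in\mathbb R^m$. "Almost every pose" refers to the product of Haar measure and Lebesgue measure $\lambda$. For $s\in B_c(\mathbb R^m)$ put

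$$h=s\circ\mathcal A+\eta,\qquad G_{\mathcal A}(t)=\lambda\{x\in U:s(\mathcal Ax)\le t\}.$$

Write $[G\star F_\eta](t)=\int G(t-y)\,dF_\eta(y)$. This equals $G*f_\eta$ when the noise has a density $f_\eta$. The desired law is

$$\lim_{n\to\infty}\|T_nh-G_{\mathcal A}\star F_\eta\|_\infty=0\qquad\text{a.s.}\tag{1}$$

> *How evenly must a sequence be distributed in order that* (1) *hold for every measurable signal in almost every pose?*

### B. The Threshold

We measure evenness by the *resolution* $\delta_n$: no cube of side $\delta_n$ may contain more than a constant multiple of its share of the first $n$ points. The answer depends on the orbits $\{A^{\mathsf T}\xi:A\in H\}$ of the frequencies $\xi\ne0$. Their least dimension $\kappa$ determines the critical exponent, and their curvature determines what happens at that exponent. For the usual registration models the outcome is as follows.

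| Poses (all include translations) | $\kappa$ | Threshold |
|---|---|---|
| Translations only; planar shears along one axis | $0$ | never met |
| Zooms; separate scalings of the axes | $1$ | $\sum\delta_n/n<\infty$ |
| Rigid motions, $m\ge2$ | $m-1$ | $\delta_n=O((\log n)^{-1/(m-1)})$ |
| Orientation-preserving similarities or affine maps | $m$ | $\sum\delta_n^m/n<\infty$ |

When the threshold is met, (1) holds in almost every pose for every u.d. sequence of that resolution. When it is not met, and $\delta_n\ge cn^{-a}$ for some $a<1/m$, there is such a sequence and a binary signal for which (1) fails in *every* pose that brings a part of the object of positive measure into the window. For example, in the plane a resolution of $1/\log n$ suffices for rotations but not for zooms, although both groups have one parameter. The converse concerns the class of all sequences of a given resolution; individual sequences may do better.

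Questions about averages of measurable functions along u.d. sequences go back to Khinchin's conjecture on the multiples of a real number, which Marstrand disproved [2]. See [3], [4] for later work. Rudin [5] showed that translated Riemann sums of a bounded measurable function can diverge almost everywhere, and Akcoglu *et al.* [6] strengthened this to the strong sweeping out property. Our examples belong to that tradition, and divergence under translations alone is not the new point here.

On the positive side, Owen and Rudolf [7] proved a strong law for scrambled digital nets and integrands in $L_p$, $p>1$. This uses both the net structure and infinitely many independent random permutations. For general point sets of vanishing discrepancy under a random shift, Hofstadler and Rudolf [8] obtained convergence in mean and in probability. Random dilations combined with shifts have been used for Frolov's lattice rule [9]. We know of no earlier determination of the threshold for general sequences, for any group with $\kappa\ge1$.

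Section II introduces the definitions and proves a Fourier estimate. Section III treats convergence and divergence without noise. Section IV contains the main theorems, and Section V returns to registration.

## II. Sequences, Groups and Fourier Averages

### A. The resolution of a sequence

Let $\mu_n$ be the empirical probability measure of $u_1,\dots,u_n\in U$. The sequence is u.d. if $\mu_n(I)\to\lambda(I)$ for every axis-parallel rectangle $I\subseteq U$. Averages of functions continuous on $\overline U$ then converge to their integrals [10]. A *scale* is a nonincreasing sequence in $(0,1]$ that tends to zero.

*Definition 1:* A u.d. sequence has *resolution* $\{\delta_n\}$, where $\{\delta_n\}$ is a scale, if there is a constant $C_0$ such that

$$\mu_n(D)\le C_0\delta_n^m$$

for every $n$ and every axis-parallel cube $D$ of side $\delta_n$.

Covering a ball by such cubes gives a constant $C_1$ for which

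$$\mu_n\{y:|y-x|\le r\}\le C_1r^m,\qquad x\in\mathbb R^m,\ r\ge\delta_n.\tag{2}$$

*Remark 1:* Let $\Delta_n=\sup_I|\mu_n(I)-\lambda(I)|$ be the discrepancy. If $\Delta_n=O(\delta_n^m)$, the sequence has resolution $\{\delta_n\}$. In particular, every u.d. sequence has some resolution. No sequence has resolution $o(n^{-1/m})$. If $\delta_n=O(\delta_n')$, then resolution $\{\delta_n\}$ implies resolution $\{\delta_n'\}$.

### B. Flat and curved groups

Let $\mathfrak h$ be the Lie algebra of $H$. For $\xi\ne0$ define

$$V_\xi=\{X^{\mathsf T}\xi:X\in\mathfrak h\},\qquad W_\xi=\operatorname{span}\{A^{\mathsf T}\xi-\xi:A\in H\}.$$

The orbit of $\xi$ has tangent space $V_\xi$ at $\xi$ and affine hull $\xi+W_\xi$, so $V_\xi\subseteq W_\xi$. The differential of $A\mapsto A^{\mathsf T}\xi$ at $A$ has image $A^{\mathsf T}V_\xi$. This map therefore has constant rank $\dim V_\xi$.

*Definition 2:* Put $\kappa=\min_{\xi\ne0}\dim V_\xi$. The group $H$ is *flat* if $\dim W_\xi=\kappa$ for some $\xi\ne0$, and *curved* otherwise. A scale is *$H$-fine* if

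$$\sum_n\frac{\delta_n^\kappa}{n}<\infty\quad(H\text{ flat}),\qquad\qquad\sup_n\,\delta_n^\kappa\log n<\infty\quad(H\text{ curved}).\tag{3}$$

If $\kappa=0$, connectedness implies that $H$ fixes a nonzero frequency. The group is then flat, and no scale is $H$-fine. The four rows of the table correspond to smallest orbits that are points, rays, spheres and open sets.

*Remark 2:* Fix $\rho>1$ and put $r_j=\delta_{\lceil\rho^j\rceil}$. By monotonicity and Cauchy condensation, (3) is equivalent to

$$\sum_jr_j^\kappa<\infty\quad(H\text{ flat}),\qquad\qquad\sup_j\,jr_j^\kappa<\infty\quad(H\text{ curved}).\tag{4}$$

### C. Mean squares along orbits

In this subsection $\kappa\ge1$. Write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$ and $\hat\mu(\xi)=\int\mathbf e(-\xi\cdot x)\,d\mu(x)$. We shall estimate the mean of $|\hat\mu|^2$ along an orbit. For rotations these are spherical means, studied for general planar measures by Wolff [11] and for well-distributed sets by Iosevich and Rudnev [12]. The endpoint in (3) requires an estimate with no loss in the exponent, and with a gain when $|\xi|$ is much larger than $1/\delta$.

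We use two standard facts [13, Ch. VIII, §2]. Let $\psi$ be smooth and supported in a ball. Let $\phi$ range over a family of real functions that is bounded in every $C^k$ norm on that ball. Then the following hold for $R\ge1$, uniformly over the family.

(a) If $|\nabla\phi|\ge c>0$ on the ball, then $\int\mathbf e(R\phi)\psi=O(R^{-N})$ for every $N$.

(b) If $|\partial^\alpha\phi|\ge c>0$ on the ball, where $|\alpha|=k\ge1$, then $\int\mathbf e(R\phi)\psi=O(R^{-1/k})$.

For a subspace $Z$, let $\Gamma(Z)=\{z\ne0:\operatorname{dist}(z,Z)\le|z|/2\}$.

*Lemma 1:* Let $\omega_0$ be a unit vector, $V=V_{\omega_0}$ and $W=W_{\omega_0}$. There exist a neighborhood $\Omega$ of $\omega_0$ in the sphere, a nonnegative $\psi\in C_c^\infty(\mathfrak h)$ equal to $1$ near $0$, and constants $C,\sigma>0$ with the following property. For $\omega\in\Omega$, the kernel

$$K_\omega(z)=\int_{\mathfrak h}\mathbf e(-\omega\cdot e^Xz)\,\psi(X)\,dX$$

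is bounded in modulus by $C$ everywhere, by $C|z|^{-\sigma}$ on $\Gamma(W)$, and by $C|z|^{-m-1}$ on $\Gamma(V)$.

*Proof:* For a unit vector $z$ let $\phi_{\omega,z}(X)=\omega\cdot e^Xz$. The differential of $\phi_{\omega_0,z}$ at $0$ is $X\mapsto X^{\mathsf T}\omega_0\cdot z$. It is nonzero for $z\in\Gamma(V)$, because such a $z$ is not orthogonal to $V$.

If $z\in\Gamma(W)$, the function $A\mapsto A^{\mathsf T}\omega_0\cdot z$ is nonconstant on $H$. It is real analytic and $H$ is connected. Hence $\partial^\alpha\phi_{\omega_0,z}(0)\ne0$ for some $|\alpha|\ge1$.

The unit vectors in each cone form a compact set. By continuity and a finite covering, there are a ball about $0$ in $\mathfrak h$, a neighborhood $\Omega$, and constants $c,k$ such that, for $\omega\in\Omega$:

- for each unit $z\in\Gamma(V)$, we have $|\nabla\phi_{\omega,z}|\ge c$ on the ball;
- for each unit $z\in\Gamma(W)$, some $\alpha$ with $1\le|\alpha|\le k$ satisfies $|\partial^\alpha\phi_{\omega,z}|\ge c$ on the ball.

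Choose $\psi$ supported in this ball and apply (a) and (b), with $\sigma=1/k$. ■

*Lemma 2:* There are a ball $\mathcal N\subset\mathfrak h$ about $0$ and constants $C,\theta>0$, depending only on $H$, with the following property. Let $0<\delta\le1$, and let $\mu$ be a probability measure on $U$ that gives mass at most $C_1r^m$ to every ball of radius $r\ge\delta$. Then, for $|\xi|\ge1/\delta$,

$$M_\mu(\xi):=\int_{\mathcal N}\big|\hat\mu\big((e^X)^{\mathsf T}\xi\big)\big|^2dX\le CC_1\delta^\kappa.\tag{5}$$

If $H$ is curved, then moreover

$$M_\mu(\xi)\le CC_1\delta^\kappa\big(\delta+(\delta|\xi|)^{-\theta}\big).\tag{6}$$

*Proof:* Write $\xi=R\omega$ with $|\omega|=1$, and put $L=R\delta\ge1$. Finitely many of the neighborhoods in Lemma 1 cover the sphere. Take $\mathcal N$ so small that all the corresponding functions $\psi$ equal $1$ on it. It then suffices to bound

$$I=\int\big|\hat\mu\big(R(e^X)^{\mathsf T}\omega\big)\big|^2\psi(X)\,dX$$

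for $\omega$ in one of these neighborhoods.

Let $d=\dim V\ge\kappa$. Choose orthonormal coordinates whose first $d$ axes span $V$. If $W\ne V$, choose the next axis in $W$ and set $q=\min\{1/\delta,L^{\sigma/m}\}$. If $W=V$, set $q=1$.

Partition $\mathbb R^m$ into plates. Each plate is unrestricted in the first $d$ coordinates, has width $q\delta$ in coordinate $d+1$, and has width $\delta$ in the others. When $d=m$ there is a single plate. Since $q\delta\le1$, at most $C\delta^{d-m}/q$ plates meet $U$.

Let $x,y$ lie in the same plate $\Pi$, and put $z=x-y$. Then

$$\operatorname{dist}(z,W)\le\sqrt m\,\delta,\qquad\operatorname{dist}(z,V)\le\sqrt m\,q\delta.$$

Thus $z\in\Gamma(W)$ when $|z|\ge2\sqrt m\,\delta$, and $z\in\Gamma(V)$ when $|z|\ge2\sqrt m\,q\delta$. Apply the three bounds of Lemma 1 in the three resulting ranges of $|z|$. Divide the last range into shells $2^l\delta\le|z|<2^{l+1}\delta$, on which $R|z|\ge2^l$. This gives

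$$\int_\Pi|K_\omega(R(x-y))|\,d\mu(y)\le CC_1\Big[\delta^m+L^{-\sigma}(q\delta)^m+\sum_{l\ge0}2^{-l(m+1)}(2^l\delta)^m\Big]\le CC_1\delta^m.$$

Now write $\mu$ as the sum of its restrictions to the plates and apply the Cauchy–Schwarz inequality:

$$I\le\frac{C\delta^{d-m}}q\sum_\Pi\int_\Pi\int_\Pi K_\omega(R(x-y))\,d\mu(y)\,d\mu(x)\le\frac{CC_1\delta^d}{q}.$$

This proves (5). If $H$ is curved, then either $d\ge\kappa+1$, or $W\ne V$ and $1/q\le\delta+L^{-\sigma/m}$. In both cases (6) follows, with $\theta$ the least of the finitely many numbers $\sigma/m$. ■

## III. Sampling a Deterministic Function

For a function $f$ and a pose $\mathcal A=(A,b)$, define

$$S_nf(\mathcal A)=\frac1n\sum_{i=1}^nf(\mathcal Au_i).$$

Changing $f$ on a null set changes these averages only on a null set of poses. In statements about almost every pose we may therefore take $f$ to be Borel.

### A. Convergence at fine scales

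The next proof passes from second moments along a sparse subsequence to the full sequence. This device is classical; compare [14] and [7].

*Proposition 1:* Let $\{u_i\}$ be a u.d. sequence with an $H$-fine resolution. For every real $f\in L_2(\mathbb R^m)$ and almost every pose,

$$\lim_{n\to\infty}S_nf(\mathcal A)=\int_Uf(\mathcal Ax)\,dx.\tag{7}$$

*Proof:* The hypothesis forces $\kappa\ge1$. We may assume $f\ge0$. If $H$ is curved, Remark 1 also allows us to assume that $\delta_n=(1+\log n)^{-1/\kappa}$. Let $f_n$ be the continuous function whose Fourier transform is $\hat f\chi_{\{|\xi|\le1/\delta_n\}}$.

We first treat $f_n$, in an arbitrary fixed pose. Choose a Schwartz function $\varphi$ with $\hat\varphi=1$ on the unit ball, and put $\varphi_n=\delta_n^{-m}\varphi(\cdot/\delta_n)$. A continuous $g\in L_2$ with spectrum in $\{|\xi|\le1/\delta_n\}$ satisfies $g=g*\varphi_n$. Hence

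$$|g|^2\le\|\varphi\|_1\,\big(|g|^2*|\varphi_n|\big).$$

By (2) and the decay of $\varphi$, the integrals $\int|\varphi_n(\mathcal Ax-y)|\,d\mu_n(x)$ are bounded uniformly in $n$ and $y$. It follows that $|S_ng(\mathcal A)|\le C_A\|g\|_2$. For $k\le n$ we obtain

$$|S_nf_n(\mathcal A)-S_nf_k(\mathcal A)|\le C_A\|f-f_k\|_2.$$

Let $n\to\infty$, using uniform distribution and the continuity of $f_k$. Then let $k\to\infty$. This shows that $S_nf_n(\mathcal A)$ tends to the right-hand side of (7).

We next treat $f-f_n$. Plancherel's theorem in the variable $b$ gives

$$\int_{\mathcal N}\int_{\mathbb R^m}|S_n(f-f_n)(e^X,b)|^2\,db\,dX=\int_{|\xi|>1/\delta_n}|\hat f(\xi)|^2M_{\mu_n}(\xi)\,d\xi.\tag{8}$$

Fix $\rho>1$ and let $n_j=\lceil\rho^j\rceil$. We claim that

$$\sup_\xi\sum_{j:\ \delta_{n_j}|\xi|>1}M_{\mu_{n_j}}(\xi)<\infty.\tag{9}$$

For flat $H$ this follows from (4) and (5). For curved $H$ we have $\delta_{n_j}\asymp j^{-1/\kappa}$. By (6), the sum is at most

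$$C\sum_{j\ge1}j^{-1-1/\kappa}+C|\xi|^{-\theta}\sum_{1\le j\le C|\xi|^\kappa}j^{\theta/\kappa-1},$$

which is bounded independently of $\xi$.

By (8) and (9), the series $\sum_j|S_{n_j}(f-f_{n_j})|^2$ is finite for almost every $(X,b)\in\mathcal N\times\mathbb R^m$. Shrink $\mathcal N$, if necessary, so that the exponential map is a chart on it. Then (7) holds along $\{n_j\}$ for almost every pose with $A\in\exp\mathcal N$.

Since $f\ge0$, for $n_j\le n\le n_{j+1}$ we have

$$\frac{n_j}{n_{j+1}}S_{n_j}f\le S_nf\le\frac{n_{j+1}}{n_j}S_{n_{j+1}}f.$$

Letting $\rho$ decrease to $1$ through a countable set gives (7) along the full sequence.

Finally, applying this result to $f\circ A_0$ proves (7) for almost every pose with $A\in A_0\exp\mathcal N$. Countably many such sets cover $H$. ■

### B. Divergence at the remaining scales

Let $\|y\|$ denote the distance from $y\in\mathbb R$ to the nearest integer. Consider the open system of stripes

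$$E(\zeta,\epsilon)=\{x\in\mathbb R^m:\|\zeta\cdot x\|<\epsilon\}.$$

If $|\zeta|\ge\sqrt m$, some coordinate of $\zeta$ has modulus at least $1$. Integrating along that coordinate shows that $E(\zeta,\epsilon)$ has measure at most $4\epsilon$ in each axis-parallel unit cube.

We shall arrange that every pose sends some long block of sampling points into the stripes. For a curved group, the stripe frequency is matched to a single scale, and the blocks are assigned to a net in an orbit. For a flat group, one much higher frequency serves many scales together, through a covering by residue classes. This accounts for the two forms of (3).

*Lemma 3:* Let $\{r_j\}$ be a scale for which (4) fails. Let $\mathcal K\subseteq H$ be compact and nonempty, $0<\epsilon<1$ and $j_0\in\mathbb N$. There exist a vector $\zeta$ with $|\zeta|\ge\sqrt m$, a finite set $J$ of integers exceeding $j_0$, and sets of poses $P_j$, $j\in J$, such that:

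(i) The union of the $P_j$ is $\mathcal K\times\mathbb R^m$.

(ii) For $j\in J$, every open ball of radius $r_j$ in $U$ contains a nonempty open set of points $u$ that satisfy $\mathcal Au\in E(\zeta,\epsilon)$ for all $\mathcal A\in P_j$.

*Proof:* Choose a unit vector $\xi$ with $\dim V_\xi=\kappa$. If $H$ is flat, choose it with $\dim W_\xi=\kappa$. Put

$$Z=\{A^{\mathsf T}\xi:A\in\mathcal K\},\qquad c_0=\min_{w\in Z}|w|>0.$$

Let $\Phi$ be a finite $\epsilon/4$-net of $\mathbb R/\mathbb Z$. We shall take $\zeta=N\xi$ with $N\ge\sqrt m$.

For (ii) it suffices to find one point $u$ of the ball with $\|\zeta\cdot\mathcal Au\|\le3\epsilon/4$ for all $\mathcal A\in P_j$. All nearby points then work, because $A^{\mathsf T}\zeta$ is bounded on $\mathcal K$.

*The curved case.* For a large integer $n$, put $N=1/(c_0r_n)$ and $t=\epsilon/(2\sqrt mN)$. By the constant rank theorem and compactness, $Z$ has a $t$-net contained in $Z$ with at most $Ct^{-\kappa}$ points. The number of pairs $(w,\phi)$, with $w$ in this net and $\phi\in\Phi$, is therefore at most $C'r_n^{-\kappa}$. The constant $C'$ does not depend on $n$.

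Since $\limsup nr_n^\kappa=\infty$, we can choose $n$ so that $N\ge\sqrt m$ and $n-j_0\ge C'r_n^{-\kappa}$. Give each pair its own index $j\in(j_0,n]$, and set

$$P_j=\{(A,b):A\in\mathcal K,\ |A^{\mathsf T}\xi-w|\le t,\ \|\zeta\cdot b-\phi\|\le\epsilon/4\}.$$

These sets satisfy (i).

On a ball of radius $r_j\ge r_n$, the function $Nw\cdot u$ ranges over an interval of length at least $2$. The ball thus contains a point $u$ with $Nw\cdot u+\phi\equiv0\pmod1$. We have $|u|\le\sqrt m$ and

$$\zeta\cdot\mathcal Au=Nw\cdot u+N(A^{\mathsf T}\xi-w)\cdot u+\zeta\cdot b.$$

Hence $\|\zeta\cdot\mathcal Au\|\le\epsilon/2+\epsilon/4$ on $P_j$.

*The flat case.* Let $v_1,\dots,v_\kappa$ be an orthonormal basis of $W_\xi$, and let $\Lambda$ be the lattice it generates. If $\kappa=0$, then $\Lambda=\{0\}$. Choose a finite set $Y\subset W_\xi$ such that $Y+\Lambda$ is an $\epsilon/(4\sqrt m)$-net of $W_\xi$. Choose also a finite $c_0\epsilon/4$-net of $Z$ contained in $Z$. A *type* is a triple $(w,\phi,y)$ with $w$ in the latter net, $\phi\in\Phi$ and $y\in Y$.

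Let $q_j$ be the least power of $2$ that is at least $2\sqrt m/r_j$. Then $q_j$ divides $q_{j+1}$, and $\sum_jq_j^{-\kappa}=\infty$. We can therefore assign to the finitely many types disjoint finite runs of indices beyond $j_0$, each with $\sum q_j^{-\kappa}\ge1$.

Within each run, choose cosets $z_j+q_j\Lambda$ of $\Lambda$ in increasing order of $j$. At step $j$, the part of $\Lambda$ not yet covered is a union of cosets of $q_j\Lambda$. If this part is nonempty, select one of those cosets. The selected cosets are disjoint and have densities $q_j^{-\kappa}$, so they cover $\Lambda$ by the end of the run.

Let $J$ consist of all the indices used. Only now choose $N\ge\sqrt m$, so large that $1/(c_0N)<r_j/2$ for all $j\in J$. For an index $j$ of type $(w,\phi,y)$, let $P_j$ consist of the poses with $A\in\mathcal K$ and

$$|A^{\mathsf T}\xi-w|\le\frac{c_0\epsilon}4,\qquad\|\zeta\cdot b-\phi\|\le\frac\epsilon4,\qquad\operatorname{dist}\big(A^{\mathsf T}\zeta-\zeta,\ y+z_j+q_j\Lambda\big)\le\frac\epsilon{4\sqrt m}.$$

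Since $A^{\mathsf T}\zeta-\zeta\in W_\xi$, these sets satisfy (i).

Given a ball of radius $r_j$ in $U$, choose $u'$ within $r_j/4$ of its center so that $v_l\cdot u'\in q_j^{-1}\mathbb Z$ for every $l$. Every element of $q_j\Lambda$ then has an integer inner product with $u'$. Consequently, on $P_j$,

$$\|A^{\mathsf T}\zeta\cdot u'-(\zeta+y+z_j)\cdot u'\|\le\epsilon/4.$$

Choose $\tau\in[0,1)$ with $(\zeta+y+z_j)\cdot u'+\phi+\tau\equiv0\pmod1$, and put

$$u=u'+\frac{\tau w}{N|w|^2}.$$

This point lies in the ball, by the choice of $N$. On $P_j$ we also have

$$|A^{\mathsf T}\zeta\cdot(u-u')-\tau|\le\frac{|A^{\mathsf T}\xi-w|}{|w|}\le\frac\epsilon4.$$

Adding these two errors and the error in $\zeta\cdot b$ gives $\|\zeta\cdot\mathcal Au\|\le3\epsilon/4$. ■

*Proposition 2:* Let $B_i\subseteq U$ be open balls whose radii $\gamma_i$ form a scale that is not $H$-fine. There are distinct points $u_i\in B_i$ with the following property. For every $\epsilon>0$ there is an open set $E\subset\mathbb R^m$ with $\lambda(E)<\epsilon$ such that

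$$\limsup_{n\to\infty}S_n\chi_E(\mathcal A)=1\qquad\text{for every pose }\mathcal A.\tag{10}$$

*Proof:* Let $\mathcal K_2\subseteq\mathcal K_3\subseteq\cdots$ be nonempty compact sets with union $H$. We proceed in stages $k=2,3,\dots$.

At stage $k$, consider the blocks of indices $I_j=(k^{j-1},k^j]$ and put $r_j=\gamma_{k^j}$. By Remark 2, these numbers violate (4). Take $j_0$ so large that the blocks with $j>j_0$ lie beyond every index used earlier. Apply Lemma 3 with $\mathcal K_k$ and with $2^{-k}$ in place of $\epsilon$, obtaining $\zeta_k$, $J$ and $\{P_j\}$.

For $j\in J$ and $i\in I_j$, the ball $B_i$ contains a ball of radius $r_j$. Choose $u_i$ in the open set given by part (ii) of the lemma, distinct from all points already chosen. After all stages, fill the unused indices with further distinct points $u_i\in B_i$.

Put $E_k=E(\zeta_k,2^{-k})\cap(-k,k)^m$. Then $\lambda(E_k)\le4\cdot2^{-k}(2k)^m$. Thus $E=\bigcup_{k\ge k_0}E_k$ has measure less than $\epsilon$ for large $k_0$.

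Fix a pose $\mathcal A$. For all large $k$ we have $A\in\mathcal K_k$ and $\mathcal A(U)\subset(-k,k)^m$. The pose belongs to some $P_j$ of stage $k$, so $\mathcal Au_i\in E_k$ for all $i\in I_j$. At $n=k^j$ this gives $S_n\chi_E(\mathcal A)\ge1-1/k$. ■

## IV. The Sample Distribution in Additive Noise

We now restore the noise. Its distribution $F_\eta$ is arbitrary and need not have a density. The first lemma is a standard form of the Glivenko–Cantelli argument.

*Lemma 4:* Let $\{u_i\}$ be distinct points, and let $g$ be a deterministic function such that $T_ng$ converges uniformly to a distribution function $G$. Then, almost surely, $T_n(g+\eta)\to G\star F_\eta$ uniformly.

*Proof:* The mean of $T_n(g+\eta)$ is $\overline F_n=[T_ng]\star F_\eta$, which tends uniformly to $G\star F_\eta$. Consider the $k/n$-quantiles of $\overline F_n$, for $1\le k<n$. By monotonicity, $\|T_n(g+\eta)-\overline F_n\|_\infty$ exceeds by at most $1/n$ the largest deviation of the values and left limits at these points. Hoeffding's inequality for independent indicators gives

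$$\Pr\{\|T_n(g+\eta)-\overline F_n\|_\infty>\epsilon+1/n\}\le4ne^{-2n\epsilon^2}.$$

The Borel–Cantelli lemma completes the proof. ■

*Theorem 1:* Let $\{u_i\}$ be a u.d. sequence of distinct points in $U$ with an $H$-fine resolution. For every $s\in B_c(\mathbb R^m)$, the law (1) holds in almost every pose. The exceptional set of poses can be chosen independently of $F_\eta$.

*Proof:* Let $\mathcal T$ consist of the rationals together with all $t$ such that $\lambda\{s=t\}>0$. This set is countable and dense. For every pose, it contains all the jumps of $G_{\mathcal A}$.

Each of the sets $\{s\le t\}$ and $\{s<t\}$ is bounded or has bounded complement. Apply Proposition 1 to the indicators of the corresponding bounded sets. Outside one null set of poses, we obtain

$$[T_n(s\circ\mathcal A)](t)\to G_{\mathcal A}(t),\qquad[T_n(s\circ\mathcal A)](t-)\to G_{\mathcal A}(t-)\qquad(t\in\mathcal T).$$

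For distribution functions, convergence of values and left limits on a dense set containing the jumps of the limit implies uniform convergence. Lemma 4 now gives (1). ■

The sequence in the converse has much more than the required resolution. Its counts are asymptotically exact in all dyadic cubes down to side $\delta_n$.

*Theorem 2:* Let $\{\delta_n\}$ be a scale that is not $H$-fine. Assume that $\delta_n\ge cn^{-a}$ for some $c>0$ and $0<a<1/m$, and fix $0<\beta<1-am$. There is a u.d. sequence of distinct points in $U$, of resolution $\{\delta_n\}$, with the following properties.

(i) For every $n$ and every half-open dyadic cube $D\subseteq U$ of side at least $\delta_n$,

$$\big|\#\{i\le n:u_i\in D\}-n\lambda(D)\big|\le2n^\beta.\tag{11}$$

(ii) For every $\epsilon>0$ there is an open set $E$ with $\lambda(E)<\epsilon$ such that, almost surely,

$$\liminf_{n\to\infty}\|T_n(s\circ\mathcal A+\eta)-F_\eta\|_\infty=0$$

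simultaneously for all poses and all signals $s$ vanishing on $E$.

(iii) There is a compact set $\Sigma$ of positive measure such that (1) fails for $s=\chi_\Sigma$ in every pose with $\lambda(U\cap\mathcal A^{-1}\Sigma)>0$.

*Proof:* We use the digit reversal that underlies van der Corput's sequence [10]. Label the children of each dyadic cube by $0,\dots,2^m-1$. Let $D_i(l)$ be the cube of side $2^{-l}$ reached from $U$ by reading $l$ digits of $i$ in base $2^m$, starting with the least significant. For a cube $D$ of that side, the indices with $D_i(l)=D$ form one residue class modulo $2^{ml}$.

Fix an integer $p\ge1/\beta$. Let $l_i$ be the least $l\ge0$ with $2^{-l}\le\delta_{i^p}$, and let $B_i$ be the open ball inscribed in $D_i(l_i)$. The radii form a scale and are at least $\delta_{i^p}/4$. This scale is not $H$-fine, as follows from Remark 2 with $\rho=2^p$ for $\{\delta_n\}$ and with $\rho=2$ for the radii. Choose $u_i\in B_i$ by Proposition 2.

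Let $D$ have side $2^{-l}\ge\delta_n$. For $n^{1/p}\le i\le n$ we have $2^{-l_i}\le\delta_{i^p}\le\delta_n$, so $u_i\in D$ exactly when $D_i(l)=D$. The error in (11) is thus at most $n^{1/p}+1\le2n^\beta$, which proves (i).

Since $n\lambda(D)\ge c^mn^{1-am}$, the relative error in (11) tends to zero uniformly over these cubes. The sequence is therefore u.d. A cube of side $\delta_n$ meets at most $2^m$ dyadic cubes of the generation whose side lies in $[\delta_n,2\delta_n)$. Hence the sequence has resolution $\{\delta_n\}$.

Take $E$ from Proposition 2. If $s$ vanishes on $E$, then

$$\|T_n(s\circ\mathcal A+\eta)-T_n\eta\|_\infty\le1-S_n\chi_E(\mathcal A).$$

Part (ii) follows from (10) and the Glivenko–Cantelli theorem for $\{\eta(u_i)\}$.

For (iii), take $\epsilon<1$ and $\Sigma=[0,1]^m\setminus E$. With $\alpha=\lambda(U\cap\mathcal A^{-1}\Sigma)$, the limit required by (1) is

$$(1-\alpha)F_\eta(t)+\alpha F_\eta(t-1).$$

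For $\alpha>0$ this differs from $F_\eta$, because a distribution function cannot be periodic. Thus (ii) rules out (1). ■

The poses in part (iii) form a nonempty open set, so they have positive measure. The two theorems together give the announced characterization.

*Corollary 1:* Let $\{\delta_n\}$ be a scale with $\delta_n\ge cn^{-a}$ for some $c>0$ and $a<1/m$, and fix any noise distribution. The following are equivalent.

(i) For every u.d. sequence of distinct points with resolution $\{\delta_n\}$ and every $s\in B_c(\mathbb R^m)$, the law (1) holds in almost every pose.

(ii) The scale satisfies (3).

*Remark 3:* If $\kappa\ge1$, Remark 1 shows that Theorem 1 applies whenever $\Delta_n=O((\log n)^{-\nu})$ for some $\nu>m/\kappa$. In particular, it applies to every sequence of distinct points whose discrepancy decays like a power of $n$. No arithmetic structure is needed.

*Remark 4:* For the orientation-preserving affine maps of the line, Corollary 1 remains true with "resolution $\{\delta_n\}$" replaced by "$\Delta_n=O(\delta_n)$". Sufficiency follows from Remark 1. For necessity, split an interval into $O(\log n)$ dyadic intervals of length at least $\delta_n$ and at most two end pieces of length less than $2\delta_n$. Then (11) gives $\Delta_n=O(\delta_n+n^{\beta-1}\log n)=O(\delta_n)$.

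## V. Registration of Measurable Templates

The registration model of [1] is

$$o=Q\circ s\circ\mathcal A+\eta,$$

where the template $s$ is known, while the pose $\mathcal A$ and the amplitude map $Q$ are not. We take $Q$ to be an increasing homeomorphism of $\mathbb R$ with $Q(0)=0$. Suppose that the support $\Sigma$ of $s$ has positive measure, and put

$$[Ts](t)=\frac{\lambda\{x\in\Sigma:s(x)\le t\}}{\lambda(\Sigma)}.$$

Corollary 2 of [1] eliminates the pose by sampling inside the support of the deformed template. It assumes Riemann integrability and Jordan measurable sub-level sets. For sequences that meet the threshold, both assumptions can be removed at the cost of a null set of poses.

*Corollary 2:* Let $\{u_i\}$ satisfy the hypotheses of Theorem 1, and let $s\in B_c(\mathbb R^m)$ have support $\Sigma$ of positive measure. For almost every pose with $\mathcal A^{-1}\Sigma\subseteq U$, the points $u_i$ lying in $\mathcal A^{-1}\Sigma$ form an infinite subsequence. For every $Q$ and every $F_\eta$, the sample distribution of $o$ along this subsequence converges uniformly, almost surely, to

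$$([Ts]\circ Q^{-1})\star F_\eta.$$

The exceptional set of poses depends on neither $Q$ nor $F_\eta$.

*Proof:* Apply Proposition 1 to the indicators of $\Sigma$, $\Sigma\cap\{s\le t\}$ and $\Sigma\cap\{s<t\}$, with $t$ in the countable set $\mathcal T$ from the proof of Theorem 1. Since $\mathcal A^{-1}\Sigma\subseteq U$, each limit is the measure of the corresponding set divided by $|\det A|$. The subsequence therefore has positive density.

Taking ratios cancels the determinant. As in Theorem 1, the sample distribution of $s\circ\mathcal A$ along the subsequence then converges uniformly to $Ts$. Composition with $Q^{-1}$ preserves uniform convergence, and Lemma 4 gives the result. ■

The reduction in [1] of amplitude estimation to deconvolution thus extends, in almost every such pose, to arbitrary templates in $B_c(\mathbb R^m)$ with support of positive measure.
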